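\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\title{Random Clocks and the Copy Task: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henaff, Szlam and LeCun argued that a linear RNN made of $d$ random plane
rotations can hold $S$ symbols from an alphabet of size $K$ for $T$ steps, with
$d$ independent of $T$. We give a short, complete proof. A single moment bound
for one rotation replaces their separate estimates of self-overlap,
cross-overlap, total interference and nearest neighbors. It shows that the
failure probability is at most $SKe^{-d/(40S)}$ for every word, including words
with repeated symbols. A few more lines show that if the rotations and codes
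are chosen rather than sampled, then $2S-1$ rotations copy all words without
error.
\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) can use a past input only if some trace of it
survives repeated multiplication by the transition matrix. The same repeated
multiplication tends to shrink or inflate gradients, which makes long
dependencies hard to learn \citep{Bengio94}. Gating \citep{Hochreiter97} and
norm-preserving transitions \citep{Arjovsky16} are two standard remedies, and
both are commonly tested on the copying and adding problems.

\citet{Henaff16} explained the success of orthogonal transitions on the copying
problem by writing down a solution. Their transition matrix is a ``clock'' of
random rotations with a common period, and their symbols are coded by random
unit vectors. Their main result is that this network copies with high
probability once its size is large in terms of the word length and the
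alphabet, whatever the delay, and that the alphabet matters only weakly. They
support this with several order-of-magnitude estimates rather than a formal
proof.

In this work we prove the result for the same random clock and the same random
codes. The idea is to split each output by rotation instead of by position in
the word. Different positions share the clock and may share a code, so their
contributions are dependent. Different rotations contribute independently as
soon as the codes are given Gaussian lengths. It is then enough to study one
scalar random variable. We also show how to choose the clock and codes so that
the interference is exactly zero.

Several other works study memories of this kind. Storing a sequence with powers
of one operator goes back at least to \citet{Plate93}. The closest analysis is
that of \citet{Frady18}, who also split the output by coordinate. They obtain
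the same scaling of dimension with word length and alphabet size, from
independence assumptions and a Gaussian approximation. \citet{Thomas21} and
\citet{Clarkson23} prove rigorous bounds for a different model, cyclic shifts
of random sign vectors, using pairwise overlap estimates, partitions of the
coordinates and versions of McDiarmid's inequality. \citet{Charles14} recover
sparse analog inputs from random orthogonal networks through the restricted
isometry property. Shift registers are a well-known deterministic memory
\citep{White04,Karuvally23}. A cyclic register with one slot per position, read
at a suitable offset, solves the copying problem, but it has the period of the
clock only for special delays and says nothing about random weights. We know of
no earlier complete proof for the random clock.

\section{Architecture}

We use the linear-transition RNN (LT-RNN) of \citet{Henaff16}. From $h_0=0$ and
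inputs $x_1,x_2,\dots$ it computes
\[
h_t=\phi(Ux_t+b)+Vh_{t-1},\qquad y_t=Wh_t .
\]
For categorical data, $x_t$ is one-hot, $\phi$ is the identity and $b=0$. We
call $y_t[k]$ the \emph{score} of symbol $k$ at time $t$.

\section{Tasks}

\subsection{Copying Problem}

Fix positive integers $K,S,T$ and put $N=T+S$. There are $K$ data symbols
$1,\dots,K$, a blank and a delimiter. The input is a word $w=w_1\dots w_S$ of
data symbols, then $T-1$ blanks, the delimiter, and $S$ more blanks. The target
is the blank at times $1,\dots,N$, and $w_r$ at time $N+r$ for $1\le r\le S$.

A network \emph{copies} $w$ if at every time the target has strictly the
largest score. In that case, scaling up $W$ makes the softmax cross-entropy on
$w$ as small as desired.

\subsubsection{a solution mechanism}

Identify $\R^{2d}$ with $\C^d$, so that the inner product is $\re u^*v$ and a
$2\times2$ rotation block is a complex number of modulus one. Given $N$th roots
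of unity $\omega_1,\dots,\omega_d$ and unit vectors $u_1,\dots,u_K\in\C^d$, let
$Q=\operatorname{diag}(\omega_1,\dots,\omega_d)$, and let $\tilde U$ be the
real $2d\times K$ matrix with columns $u_k$. The associated \emph{clock
network} has $2d+1$ real hidden units and weights
\[
V=\begin{bmatrix}Q&0\\0&1\end{bmatrix},\quad
U=\begin{bmatrix}\tilde U&0&0\\(2T+1)\mathbf 1^\top&-2S&-2S\end{bmatrix},\quad
W=\begin{bmatrix}\tilde U^\top&0\\0&2\\0&0\end{bmatrix},
\]
where the symbols are ordered as data, blank, delimiter. Thus $V$ is orthogonal
and $V^N=I$. This is the network of \citet{Henaff16}, except for the constants
attached to the last unit, a counter that decides when to stop emitting
blanks.\footnote{The counter as printed there switches one step early. It gives
the blank a negative score at time $N$, when the target is still the blank.
Changing the counter has no effect on the scores of the data symbols.}

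\begin{theorem}\label{thm:random}
Let the $\omega_i$ be uniform $N$th roots of unity and the $u_k$ uniform unit
vectors, all independent. For every word $w$, the clock network copies $w$ with
probability at least
\[
1-SKe^{-d/(40S)} .
\]
In particular, $d\ge40S\ln(SK/\delta)$ gives failure probability at most
$\delta$, for every $T$.
\end{theorem}

Averaging over $w$ gives the same bound for a random word.

To prove the theorem, we first follow the network through its input. At time
$t$ the first $2d$ units hold $\sum_{j\le\min(t,S)}Q^{t-j}u_{w_j}$, so every
data score is at most $\min(t,S)$. The counter equals $(2T+1)t$ for $t\le S$,
and $S(2(N-t)+1)$ for $t\ge S$. The delimiter always scores $0$.
\begin{itemize}
\item At times $t\le N$ the blank scores at least $2\min(t,S)$, so it wins.
\item At time $N+r$ the blank has a negative score. Since $Q^N=I$, the data
symbol $k$ scores
\begin{equation}\label{eq:score}
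Y=\re\sum_{j=1}^S u_k^*Q^{r-j}u_{w_j}.
\end{equation}
\end{itemize}
It therefore suffices that, for each of the $SK$ pairs $(r,k)$, we have
$Y>\frac12$ if $k=w_r$ and $Y<\frac12$ otherwise. Theorem~\ref{thm:random}
follows from a union bound and the case $\epsilon=\frac12$ of the next
estimate.

\begin{lemma}
Fix $w,r,k$. Let $\mu=1$ if $k=w_r$ and $\mu=0$ otherwise. For
$0<\epsilon\le1$ and either choice of sign,
\[
\Pr\bigl[\pm(Y-\mu)\ge\epsilon\bigr]\le e^{-\epsilon^2d/(10S)} .
\]
\end{lemma}

The proof uses the fact that a uniform $N$th root of unity satisfies
\begin{equation}\label{eq:roots}
\E\,\omega^p=0\qquad\text{for }0<|p|<S .
\end{equation}
Recall also that for a standard complex Gaussian $\gamma$, the variable
$|\gamma|^2$ is exponential with mean one. Hence $\E|\gamma|^{2m}=m!$ and
$\E|\gamma|=\sqrt\pi/2$.

\begin{proof}
\emph{Split by rotation.} Write $u_a=g_a/\|g_a\|$, where $g_1,\dots,g_K$ are
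standard complex Gaussian vectors, independent of each other and of $Q$. Put
\[
c_j=\frac{d}{\E\bigl(\|g_k\|\,\|g_{w_j}\|\bigr)},\qquad
X_i=\re\Bigl(\overline{g_k[i]}\,\sum_{j=1}^S c_j\,\omega_i^{r-j}g_{w_j}[i]\Bigr).
\]
The $X_i$ are independent and identically distributed. The lengths $\|g_a\|$
are independent of $(\tilde U,Q)$, so averaging over them gives
\begin{equation}\label{eq:split}
\E\bigl[X_1+\dots+X_d\bigm|\tilde U,Q\bigr]=dY .
\end{equation}
Note that $c_j=1$ if $w_j=k$. In all cases $c_j\le4/\pi<4/3$, because
$\E\|g_a\|\ge d^{-1/2}\sum_i\E|g_a[i]|=\sqrt{\pi d}/2$.

\emph{Bound one rotation.} By \eqref{eq:roots}, only the term $j=r$ contributes
to the mean, so $\E X_i=\mu$. Given $\omega_i$, the sum over $j$ in $X_i$ is
distributed as $\sigma\gamma$, where $\sigma\ge0$ and
\[
\sigma^2=\sum_{j,j':\,w_j=w_{j'}}c_jc_{j'}\,\omega_i^{j'-j}.
\]
Let $L=4S/3$. This sum has at most $S^2$ terms, so $\sigma\le L$. By
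\eqref{eq:roots}, only its $S$ diagonal terms have nonzero mean, so
$\E\sigma^2\le L^2/S$. Applying Cauchy--Schwarz to the two Gaussian factors of
$X_i$, conditionally on $\omega_i$, we get
\begin{equation}\label{eq:moments}
\E|X_i|^m\le m!\,\E\sigma^m\le m!\,L^m/S\qquad(m\ge2).
\end{equation}

\emph{Multiply.} Take $\lambda=\pm\epsilon/(4L)$. By \eqref{eq:moments} and the
exponential series,
\[
\E e^{\lambda X_i}\le1+\lambda\mu+\frac1S\sum_{m\ge2}(\epsilon/4)^m
\le e^{\lambda\mu+\epsilon^2/(12S)} .
\]
By \eqref{eq:split} and Jensen's inequality,
$\E e^{\lambda dY}\le(\E e^{\lambda X_1})^d$. Since
$|\lambda|\epsilon=3\epsilon^2/(16S)$, Markov's inequality bounds the
probability in question by
\[
\exp\Bigl(\frac{\epsilon^2d}{12S}-\frac{3\epsilon^2d}{16S}\Bigr)
\le e^{-\epsilon^2d/(10S)} .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:random}. Both devices in it are
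classical. The passage from spheres to Gaussians by Jensen's inequality is used,
for example, by \citet{Jakimiuk25}, and the last step is the usual proof of
Bernstein's inequality \citep[Section~2.8]{Boucheron13}.

\subsubsection{an exact solution mechanism}

If we only ask that a good clock network exist, then \eqref{eq:roots} gives one
without any estimates. We use Carath\'eodory's theorem: a point in the convex
hull of a subset of $\R^n$ is a convex combination of $n+1$ of its points, not
necessarily distinct.

\begin{theorem}\label{thm:exact}
For all $K,S,T$, some clock network with $d=2S-1$ copies every word.
\end{theorem}

\begin{proof}
By \eqref{eq:roots}, the origin lies in the convex hull of the points
$(\omega,\omega^2,\dots,\omega^{S-1})\in\R^{2S-2}$ with $\omega^N=1$. So there
are $N$th roots of unity $\omega_1,\dots,\omega_d$ and weights $\alpha_i\ge0$
of sum one with $\sum_i\alpha_i\omega_i^p=0$ for $0<p<S$, and by conjugation
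for $-S<p<0$. Set
\[
u_k=e^{2\pi\mathrm ik/K}\bigl(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d}\bigr).
\]
Every term of \eqref{eq:score} with $j\ne r$ vanishes, which leaves
$Y=\cos(2\pi(w_r-k)/K)$. This is $1$ for $k=w_r$ and less than $1$ otherwise.
\end{proof}

Shrinking the support of a distribution while keeping prescribed moments is a
standard step in quadrature \citep{Tchakaloff57} and derandomization
\citep{Koller94}. Here it makes the dimension independent of $K$, at the cost
of a gap between scores that is of order $K^{-2}$.

\subsection{Adding Problem}

Here $x_t\in[0,1]\times\{0,1\}$, and the target is the sum of $x_t[1]$ over the
two times at which $x_t[2]=1$. The solution given by \citet{Henaff16} needs no
simplification, and we record it for completeness. Take $\phi(s)=\max(s,0)$,
$U=[1\;\,1]$, $b=-1$ and $V=W=1$. Each step adds
$\phi(x_t[1]+x_t[2]-1)=x_t[1]\,x_t[2]$ to the state, so the final output is the
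target.

\subsection{Comparison between the arguments}

The argument of \citet{Henaff16} has four parts. It estimates the overlap of a
code with its own rotations, then the overlap with rotations of other codes,
then the sum of these over positions, and finally the chance that another code
lies too close. To complete it along those lines, one must still handle the
dependence between positions, and control the interference in the scores of the
wrong symbols with tails small enough to keep the dependence on $K$ weak.

The bound \eqref{eq:moments} does all of this at once. We never estimate an
individual overlap, and we need no concentration theorem on the sphere. Right
and wrong symbols differ only in the value of $\mu$. Repeated symbols appear
only as off-diagonal terms of $\sigma^2$, which have mean zero.

Their quantitative conclusions are retained. For $k=w_r$, the quantity $Y-1$ is
exactly their interference term, so the lemma makes it smaller than any fixed
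$\epsilon$ with high probability. It vanishes if $S=1$. In general,
\eqref{eq:split} and \eqref{eq:moments} give
\[
\E(Y-\mu)^2\le\E X_1^2/d\le4S/d,
\]
so its mean square is $O((S-1)/d)$, as they predicted. For $S=1$ and
$k\ne w_1$, the lemma says that two codes have inner product at least
$\epsilon$ with probability at most $e^{-\epsilon^2d/10}$. This is their claim
about nearest neighbors.

\section{Conclusion}

We proved that a random clock with $O(S\log(SK/\delta))$ hidden units solves
the fixed-delay copying problem with probability at least $1-\delta$, for any
delay. The distribution of the rotations enters only through the vanishing
moments \eqref{eq:roots}, which give a precise sense in which the eigenvalues
should be spread around the circle. Sampling from such a distribution makes the
interference small, and matching its moments with $2S-1$ weighted points makes
it zero. Both results concern what the network can represent; we make no claim
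about which solution training finds.

\end{document}
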